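# EXACT OPTIMAL RATES IN DENSITY SUPPORT ESTIMATION UNDER A FALSE ALARM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations from a compactly supported density $f=F_+^k$ on $\mathbb R^d$, $d\ge2$. The order $k>0$ is known, and $F$ lies in a known Hölder ball of order $\beta>1$, with gradient bounded away from zero on the boundary of the support. A support estimator has level $\alpha_n$ if, for every such density, it misses each point of the support with probability at most $\alpha_n$. When $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, we construct an estimator of level $\alpha_n$ whose expected weighted symmetric difference is asymptotically the smallest possible, constant included. This holds simultaneously for all bounded continuous weights and all $F$ of class $\mathcal C^{\lceil\beta\rceil}$ strictly inside the model; integer values $\beta\ge3$ are excluded when $k<1$. The constant is a boundary integral of the value of an obstacle problem. We also find the unconstrained minimax rate for all $k$ and $\beta$. For $k=1$ it is $(n\log n)^{-\beta/(2\beta+d-1)}$.

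*Index Terms* — Support estimation, False alarm probability, Exact rate of convergence, Minimax rate, Obstacle problem.

*AMS Classification:* 62G05, 62G15, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, whose compact support $S_f$ is to be recovered. Devroye and Wise (1980) came to this problem from monitoring. The sample records the normal operation of a system, and an alarm is raised when a new observation falls outside an estimate $\tilde S_n$ of $S_f$. Their estimate is a union of balls around the observations [see also Baíllo, Cuevas and Justel (2000)].

Both errors of such a detector are measured by the criterion
$$d_g(\tilde S_n,S_f)=\int_{\tilde S_n\Delta S_f}g(x)\,dx .$$
If $g$ is the density of the new observation, the integral over $S_f\setminus\tilde S_n$ accounts for false alarms, and the integral over $\tilde S_n\setminus S_f$ for missed anomalies. Biau, Cadre and Pelletier (2008) obtained the exact asymptotics of $\mathbb E d_g$ for a union of sufficiently small balls, when $f$ vanishes to order $k\in\{1,2\}$ on a smooth boundary. Their limits are integrals over $\partial S_f$, and their rates for $g\equiv1$ are slower than $n^{-1/(d+k)}$. A central limit theorem followed in Biau, Cadre, Mason and Pelletier (2009).

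These results describe one procedure. They leave open how few anomalies can be missed for a given false alarm probability, and whether a best detector exists. We answer both questions for densities $f=F_+^k$, where $F$ ranges over a class $\mathcal F$ of $\beta$-Hölder functions which cross zero transversally. An estimator has *level* $\alpha$ if
$$\sup_{F\in\mathcal F}\ \sup_{x\in S_f}\ \mathbb P_F(x\notin\tilde S_n)\le\alpha .\tag{1.1}$$
Equivalently, its false alarm probability is at most $\alpha$ whatever the law of the new observation on $S_f$.

Let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$, and suppose that $k\ge1$ or that $\beta$ is not an integer larger than 2. Our main result (Theorem 3.1) gives an explicit sequence $\delta_n$ such that all estimators of level $\alpha_n$ satisfy
$$\liminf_{n\to\infty}\ \delta_n^{-1}\,\mathbb E d_g(\tilde S_n,S_f)\ \ge\ \int_{\partial S_f}\frac{\mathbb EV_p}{|\nabla F(p)|}\,g(p)\,dv(p)$$
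at every $F$ of class $\mathcal C^{\lceil\beta\rceil}$ strictly inside $\mathcal F$. A single estimator of level $\alpha_n$ attains this bound for all these $F$ and all bounded continuous $g\ge0$. The optimality thus holds density by density, which is more than a worst-case statement.

Here $V_p$ is the value of a convex problem with an obstacle. The obstacle is absent, Poissonian or flat according to the limit of an explicit sequence $\nu_n$, which we assume to exist. For $d=2$, $k=1$, $\beta=2$ and superpolynomially small levels, we evaluate the integrand in closed form; it depends on the curvature of $\partial S_f$. The same construction gives the minimax rate over $\mathcal F$ without any level constraint (Theorem 4.1).

The closest minimax results are the following. Härdle, Park and Tsybakov (1995) found the planar rate $n^{-\beta/((k+1)\beta+1)}$ for a $\beta$-Hölder boundary and a density bounded below by a multiple of the $k$th power of the distance to it. Related frontier models are treated by Hall, Nussbaum and Stern (1997), Hall and Van Keilegom (2009), and Jirak, Meister and Reiß (2014). Hall and Van Keilegom point out that further information on the density should permit faster rates when $k\ge1$. Patschkowski and Rohde (2016) obtain minimax rates, up to logarithms, for densities which are Hölder continuous across the boundary; for $k\le2$ these correspond to $n^{-1/(d+k)}$. Theorem 4.1 shows that smoothness of $f^{1/k}$ up to the boundary improves the rate of Härdle, Park and Tsybakov by a power of $\log n$ when $k=1$, and by a power of $n$ when $k>1$. None of these papers identifies an optimal constant.

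Several ideas are borrowed. The critical role of linear vanishing, with its $n\log n$ normalization, is classical for a location parameter [Woodroofe (1972), Ibragimov and Has'minskii (1981)]. Optimality of likelihood ratio procedures at small levels goes back to Hoeffding (1965). For finite sample spaces, uniformly least conservative bounds were derived by Van Parys, Mohajerin Esfahani and Kuhn (2021) and by Bennouna and Van Parys (2021). Without its obstacle, our variational problem is of the optimal recovery type that governs Gaussian inference in Donoho (1994) and Armstrong and Kolesár (2018). The reduction of expected volume to testing is due to Pratt (1961), and our use of nets follows Le Cam (1973) and Birgé (1983).

Section 2 sets up the model. Section 3 contains the main theorem, the estimator and the proofs, and Section 4 draws three consequences. Appendix A gathers the technical lemmas, and Appendix B the geometric facts.

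## 2 Notation

Fix $d\ge2$, $k>0$, $\beta>1$, $L>0$ and $B>1$. These parameters are known. Put $m=d-1$, $\ell=\lceil\beta\rceil-1$ and $b=(\beta-1)/\beta$. We write $\mathcal B(x,r)$ for a closed ball, $\lambda$ for the Lebesgue measure, $\omega_d=\lambda(\mathcal B(0,1))$, and $v$ for the surface measure. For a function $G$, let $f_G=\max(G,0)^k$ and
$$[G]=\sup_{x\ne z}\frac{\|D^\ell G(x)-D^\ell G(z)\|}{|x-z|^{\beta-\ell}},$$
where $\|\cdot\|$ is the operator norm. Let $\mathcal G$ be the set of $G\in\mathcal C^\ell(\mathbb R^d)$ with $[G]\le L$ and $\|D^jG\|\le B$ everywhere for $0\le j\le\ell$. Let $\mathcal F$ be the set of $F\in\mathcal G$ such that
$$|F|+|\nabla F|\ge 1/B\ \text{ on }\mathbb R^d,\qquad F\le-1/B\ \text{ outside }\mathcal B(0,B),\qquad\int f_F=1 .$$

### Basic Assumptions

(a) The observations have density $f=f_F$ for some $F\in\mathcal F$.

(b) The weight $g$ is nonnegative, bounded and continuous.

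Thus $S_f=\{F\ge0\}$ and $\partial S_f=\{F=0\}$. For $p\in\partial S_f$, let $a_p=|\nabla F(p)|$, let $e_p=\nabla F(p)/a_p$ be the inward normal, and let $T_p=e_p^\perp$.

We call $F$ *regular* if it is of class $\mathcal C^{\ell+1}$ and belongs to the class $\mathcal F$ defined with some smaller constants $L'<L$ and $B'<B$. With $\beta=2$ and $k=1$, the regular densities are essentially those of the first case of Biau, Cadre and Pelletier (2008). They include the Epanechnikov density when $L$ and $B$ are large enough. With $\beta=k=2$, we are in their second case, with the added requirement that $\sqrt f$ be $\mathcal C^2$ up to the boundary.

An estimator is a set, possibly randomized, whose indicator is jointly measurable in the point and the data.

Given $\Lambda\ge1$ with $\Lambda/n$ small, define a small bandwidth $h$ and a precision $\delta=h^\beta$ by
$$\Lambda=\begin{cases}nh^m\delta^{k+1}&\text{if }k<1,\\ nh^m\delta^2\log(h/\delta)&\text{if }k=1,\\ nh^{m+k-1}\delta^2&\text{if }k>1.\end{cases}\tag{2.1}$$
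Define also $\sigma$ by $n\sigma^2h^{d+k}=\Lambda$. For small $h$,
$$\delta^b=\delta/h\le\sigma\le(\delta/h)^{1/2},\qquad\text{and }\sigma=\delta/h\text{ if }k>1.\tag{2.2}$$

The letters $c,C$ denote positive constants which may change from line to line. In Section 3.2 and Appendix A.1 they depend only on $(d,k,\beta,L,B)$, unless a subscript indicates otherwise. Finally, $\chi_0$ is a fixed smooth radial function with values in $[0,1]$, equal to 1 on $\mathcal B(0,1/2)$ and to 0 outside $\mathcal B(0,1)$.

## 3 The general case

### 3.1 The optimal rate

Given levels $\alpha_n\in(0,1)$, let $h_n,\delta_n$ correspond to $\Lambda_n=\log(1/\alpha_n)$ in (2.1), and put $\nu_n=nh_n^m\delta_n^{k+1}$.

**Assumption 1**

(a) $\Lambda_n\to\infty$ and $\Lambda_n/n\to0$;

(b) $\nu_n\to\nu\in[0,\infty]$;

(c) $k\ge1$, or $\beta\notin\{3,4,\dots\}$.

Condition (b) can always be met along subsequences, and the estimator will not depend on $\nu$. Solving (2.1) gives the following values.

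| | $\rho$ | $\delta_n$ | $\nu_n$ |
|---|---|---|---|
| $k<1$ | $\frac{\beta}{(k+1)\beta+d-1}$ | $(\Lambda_n/n)^\rho$ | $\Lambda_n$ |
| $k=1$ | $\frac{\beta}{2\beta+d-1}$ | $\sim\Big(\frac{(2\beta+d-1)\Lambda_n}{(\beta-1)\,n\log(n/\Lambda_n)}\Big)^\rho$ | $\Lambda_n/\log(h_n/\delta_n)$ |
| $k>1$ | $\frac{\beta}{2\beta+d+k-2}$ | $(\Lambda_n/n)^\rho$ | $\Lambda_n(\delta_n/h_n)^{k-1}$ |

Let $F$ be regular and $p\in\partial S_f$. The limit problem has three ingredients.

The first is the polynomial $P_p(z)=D^\beta F(p)[z,\dots,z]/\beta!$ if $\beta$ is an integer, and $P_p=0$ otherwise. Note that $[P_p]<L$.

The second is the energy
$$Q_p(\phi)=\begin{cases}\dfrac{k\pi}{(k+1)\sin(k\pi)\,a_p}\displaystyle\int_{T_p}|\phi(y)|^{k+1}dy&\text{if }k<1,\\[3mm] \dfrac1{2a_p}\displaystyle\int_{T_p}\phi(y)^2dy&\text{if }k=1,\\[3mm] \dfrac{k^2a_p^{k-2}}2\displaystyle\int_{T_p}\int_0^\infty\phi(y+te_p)^2\,t^{k-2}\,dt\,dy&\text{if }k>1.\end{cases}$$

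The third is a subset $\Pi_p$ of $T_p\times(0,\infty)$. If $\nu<\infty$, it is a Poisson process with intensity $\nu a_p^{-1}w^k\,dy\,dw$, and so it is empty when $\nu=0$. If $\nu=\infty$, it is the whole of $T_p\times(0,\infty)$.

With $\phi$ ranging over $\mathcal C^\ell(\mathbb R^d)$, define
$$V_p=\sup\big\{\phi(0):\ [\phi+P_p]\le L,\ \ Q_p(\phi)\le1,\ \ \phi(y)\ge-w\text{ for all }(y,w)\in\Pi_p\big\},\tag{3.1}$$
and set
$$C_g(F)=\int_{\partial S_f}\frac{\mathbb EV_p}{a_p}\,g(p)\,dv(p).$$
We have $V_p>0$, because a small multiple of $\chi_0$ is feasible. The proof below shows that $p\mapsto\mathbb EV_p$ is measurable and bounded.

**Theorem 3.1** *Suppose that Assumption 1 holds.*

*(i) If $\tilde S_n$ has level $\alpha_n$ for all $n$, then, for every regular $F$ and every $g$,*
$$\liminf_{n\to\infty}\delta_n^{-1}\,\mathbb Ed_g(\tilde S_n,S_f)\ge C_g(F).$$

*(ii) The estimator $\hat S_n$ of Section 3.2, which depends neither on $F$ nor on $g$, has level $\alpha_n$ for all $n$. For every regular $F$ and every $g$,*
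$$\delta_n^{-1}\,\mathbb Ed_g(\hat S_n,S_f)\to C_g(F).$$

The problem (3.1) describes the perturbations $F+\delta_n\phi((\cdot-p)/h_n)$ which the data cannot rule out. They must stay in the model, cost at most $\Lambda_n$ in log-likelihood, and leave no observation outside their support.

**Remark 3.1** Take $\alpha_n=n^{-s}$ with $s>0$. For $k<1$ the obstacle is the constraint $\phi\ge0$ on $T_p$, and for $k>1$ it disappears. For $k=1$ it is random, with $\nu=s(2\beta+d-1)/(\beta-1)$. In that case $\delta_n\sim(\nu/n)^{\rho}$ contains no logarithm.

**Remark 3.2** If $\beta$ is not an integer and $\nu\in\{0,\infty\}$, the substitution $\phi=Lr^\beta\varphi(\cdot/r)$ gives
$$C_g(F)=v_0\,L^{1-(1+\min(k,1))\rho}\int_{\partial S_f}g(p)\,a_p^{(2-\max(k,1))\rho-1}\,dv(p),$$
where $v_0$ is the value of (3.1) for $L=a_p=1$.

**Remark 3.3** A union of balls of deterministic radius $r_n$ misses $p\in\partial S_f$ with probability $(1-\int_{\mathcal B(p,r_n)}f)^n$. Level $\alpha_n$ therefore requires $r_n\ge r_n^*=c(\Lambda_n/n)^{1/(d+k)}$. Each point within $r_n^*/2$ of $S_f$ is then covered with probability tending to one, so the excess volume is at least of order $r_n^*$. In all cases $\rho>1/(d+k)$.

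### 3.2 The estimator

Fix $\Lambda$ and small numbers $0<\gamma\le\eta$. Let $W_x=\mathcal B(x,h/\eta)$ and
$$\zeta(s)=\int_0^s\frac{du}{\delta+\sigma|u|},\qquad\Delta(G,G')=\sup_{W_0}|\zeta(G)-\zeta(G')| .$$
Let $\mathcal N_0$ be a maximal subset of $\mathcal G$ whose elements are at mutual $\Delta$-distance larger than $\gamma$. It is finite by the Arzelà–Ascoli theorem. Put $\mathcal N_x=\{G(\cdot-x):G\in\mathcal N_0\}$ and
$$\bar G=G+2\gamma(\delta+\sigma|G|),\qquad\mathcal L_x(G)=\sum_{X_i\in W_x}\log f_G(X_i)-n\int_{W_x}f_G .$$
The local likelihood ratio statistic for the hypothesis $x\in S_f$ is
$$R(x)=\max_{G\in\mathcal N_x}\mathcal L_x(\bar G)-\max_{G\in\mathcal N_x,\ \bar G(x)\ge0}\mathcal L_x(\bar G).$$
Both maxima are finite, by Lemma A.4 (a) applied to the constant function $B$. Let $N(x)$ be the number of observations in $\mathcal B(x,h)$, put $N^*=2\omega_dB^knh^{d+k}$, and define
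$$\hat S=\{x:N(x)\ge N^*\}\ \cup\ \{x:N(x)\ge1,\ R(x)\le(1+2\eta)\Lambda\}.$$
Thus $\hat S$ is a union of balls from which the implausible points have been removed. We make no claim about its computational cost.

The analysis uses some local quantities. For $p\in\partial S_f$, let $\Psi_p(z)=(y,w)$, where $y$ is the projection of $z-p$ on $T_p$ and $w=F(z)$. This is a chart near $p$ [Appendix B]. For $G\in\mathcal G$, let $\pi_G(y,w)=\sum_{|i|+j\le\ell}c_{ij}y^iw^j$ be the Taylor polynomial of $(G-F)\circ\Psi_p^{-1}$ at 0. Its normalized coefficients are $c_{i0}h^{|i|}/\delta$ and, for $j\ge1$, $c_{ij}h^{|i|+j-1}/\sigma$. Let $A(G)$ be the largest of their moduli. By (B.2), for small $h$,
$$|G-F|+|\bar G-F|\le C_r\,(1+A(G))\,(\delta+\sigma|F|)\quad\text{on }\mathcal B(p,rh).\tag{3.2}$$

For a bounded window $W$ and a continuous $G$, put
$$Z(G)=\sum_{X_i\in W}\log\frac{f_G}{f}(X_i)-n\int_W(f_G-f),\qquad H(G)=n\int_W\big(\sqrt{f_G}-\sqrt f\big)^2 .$$
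Call *truncation* a continuous function $\xi$ on $[0,\infty)$ such that $\xi(s)=s-1-\log s$ for $s\ge1$ and $\xi(s)\sim(s-1)^2/2$ as $s\to1$. Define $Z_\xi$ as $Z$, with $\log s$ replaced by $s-1-\xi(s)$. Let
$$K_\xi(G)=n\int_Wf\,\xi(f_G/f),$$
the integrand being $f_G$ where $f=0$. Both $|\xi(s)|$ and $(s-1-\xi(s))^2$ are at most $C_\xi(\sqrt s-1)^2$, and
$$\mathbb EZ_\xi(G)=-K_\xi(G),\qquad\operatorname{Var}Z_\xi(G)\le C_\xi H(G).\tag{3.3}$$
The truncation $\xi_0$ equal to $(1-s)^2/2$ on $[0,1]$ is nonnegative, and it satisfies $Z\le Z_{\xi_0}$ and $H\le CK_{\xi_0}$.

**Proposition 3.1** *There are constants $\eta_0,A_1,c,C$ and, for each $\eta\le\eta_0$, numbers $\gamma=\gamma(\eta)\le\eta$ and $\Lambda_0=\Lambda_0(\eta)$, such that the following holds whenever $\Lambda_0\le\Lambda\le n/\Lambda_0$, for all $F\in\mathcal F$ and $x\in\mathbb R^d$.*

*(i) If $F(x)\ge0$, then $\mathbb P(x\notin\hat S)\le e^{-\Lambda}$.*

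*(ii) $\mathbb P(x\in\hat S\Delta S_f)\le C\exp\{-c(\min(|F(x)|,h)/\delta)^{b/2}\}\,\mathbf 1_{\{F(x)\ge-Bh\}}$.*

*(iii) Let $-Bh\le F(x)<0$, let $p$ be a point of $\partial S_f$ nearest to $x$, and let $W=W_x$. Outside an event of probability at most $\eta$, if $x\in\hat S$ then some $G\in\mathcal N_x$ satisfies*
$$A(G)\le A_1,\quad\bar G(x)\ge0,\quad K_{\xi_0}(\bar G)\le(1+4\eta)\Lambda,\quad\bar G(X_i)>0\ \text{ for all }X_i\in W_x.\tag{3.4}$$

**Proof** Taking $\Lambda_0$ large makes $\Lambda$ large and $h$ small in terms of $\eta$. We use this freely.

*Counts.* Let $C_2=(1+4^{1/k})B$. We have $\mathbb EN(x)\le N^*/2$ if $F(x)\le0$, and $\mathbb EN(x)\ge2N^*$ if $F(x)\ge C_2h$. If $F(x)\ge0$, the bound $|F|+|\nabla F|\ge1/B$ gives $F\ge ch$ on a fixed fraction of $\mathcal B(x,h)$, so that $\mathbb EN(x)\ge cN^*$. In these three cases, the respective events $N(x)\ge N^*$, $N(x)<N^*$ and $N(x)=0$ have probability at most
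$$\exp(-c\Lambda/\sigma^2)\le\exp(-c\Lambda h/\delta),\tag{3.5}$$
by the Chernoff bounds. If $F(x)<-Bh$, then $N(x)=0$ almost surely.

It remains to study the errors caused by $R(x)$ when $|F(x)|\le C_2h$. By (B.1), a nearest boundary point $p$ lies within $2BC_2h$ of $x$. We take $\eta_0\le1/4$ so small that $\mathcal B(p,h)\subset W_x\subset\mathcal B(p,2h/\eta)$, and we let $W=W_x$. The statistic $R(x)$ is unchanged if $\mathcal L_x$ is replaced by $Z$.

*Localization.* By Lemma A.4 (a), some $G_0\in\mathcal N_x$ satisfies $F\le\bar G_0\le F+8\gamma(\delta+\sigma|F|)$ on $W$. By Lemma A.2, we may choose $\gamma(\eta)$ so that $H(\bar G_0)\le\eta^2\Lambda/24$. Lemma A.1, with $\theta=1$ and $\theta=3/\eta$, then gives
$$\mathbb Ee^{-Z(\bar G_0)}\le e^\Lambda,\qquad\mathbb P\big(Z(\bar G_0)<-\eta\Lambda\big)\le e^{-2\Lambda}.\tag{3.6}$$
Let $\mathcal E_A$ be the event that $Z(\bar G)\ge Z(\bar G_0)-3\Lambda$ for some $G\in\mathcal N_x$ with $A(G)>A$. By Hölder's inequality and Lemma A.1,
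$$\mathbb Ee^{(Z(\bar G)-Z(\bar G_0))/3}\le\big(\mathbb Ee^{Z(\bar G)/2}\big)^{2/3}\big(\mathbb Ee^{-Z(\bar G_0)}\big)^{1/3}\le e^{(\Lambda-H(\bar G))/3}.$$
Group the $G$ according to $2^iA<A(G)\le2^{i+1}A$, and apply Lemma A.3 and Lemma A.4 (b). The constant $C_\eta$ of the latter may be assumed smaller than $e^\Lambda$. We obtain
$$\mathbb P(\mathcal E_A)\le\sum_{i\ge0}(2^{i+1}A)^q\,e^{\Lambda(C-c(2^iA)^b)}\le e^{-c_1\Lambda A^b}\qquad\text{for }A\ge A_1,\tag{3.7}$$
where $c_1$ and $A_1$ do not depend on $\eta$. We enlarge $A_1$ so that $c_1A_1^b\ge2$.

*Proof of (i).* Here $\bar G_0(x)\ge0$. If $R(x)>(1+2\eta)\Lambda$, some $G\in\mathcal N_x$ has $Z(\bar G)>Z(\bar G_0)+(1+2\eta)\Lambda$. Outside $\mathcal E_{A_1}$ and the event in (3.6), this $G$ satisfies $A(G)\le A_1$ and $Z(\bar G)>(1+\eta)\Lambda$. Since $\mathbb Ee^{Z(\bar G)}\le1$,
$$\mathbb P(x\notin\hat S)\le e^{-c\Lambda h/\delta}+2e^{-2\Lambda}+C_\eta A_1^qe^{-(1+\eta)\Lambda}\le e^{-\Lambda}.$$

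*Proof of (ii).* Suppose that $R(x)$ leads to a wrong decision. Then some $G\in\mathcal N_x$ has $Z(\bar G)\ge Z(\bar G_0)-3\Lambda$, and exactly one of $\bar G(x)$ and $F(x)$ is negative. Hence $|F(x)|\le|\bar G(x)-F(x)|$. Put $t=|F(x)|/\delta\le C_2h/\delta$. For $t\ge1$, (3.2) with $r=2BC_2$ and (2.2) yield
$$1+A(G)\ge c\min(t,1/\sigma)\ge c\sqrt t .$$
For large $t$, the claim follows from (3.7) and (3.5). For bounded $t$, it holds by the choice of $C$.

*Proof of (iii).* Discard $\mathcal E_{A_1}$, the event in (3.6), and the event $N(x)\ge N^*$. If $x\in\hat S$, some $G\in\mathcal N_x$ has $\bar G(x)\ge0$, $A(G)\le A_1$ and $Z(\bar G)\ge-(1+3\eta)\Lambda$. As $Z(\bar G)$ is finite, $\bar G$ is positive at the observations in $W$. For a fixed $G$ with $K_{\xi_0}(\bar G)>(1+4\eta)\Lambda$, (3.3) and Chebyshev's inequality give
$$\mathbb P\big(Z_{\xi_0}(\bar G)\ge-(1+3\eta)\Lambda\big)\le C/(\eta^2\Lambda).$$
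A union bound over at most $C_\eta A_1^q$ functions concludes the proof. $\square$

By (B.3), for every $c>0$ there is $C$ such that
$$\sup_{F\in\mathcal F}\int_{\{F\ge-Bh\}}\exp\{-c(\min(|F|,h)/\delta)^{b/2}\}\,d\lambda\le C\delta.\tag{3.8}$$

**Definition of $\hat S_n$.** Choose $\eta_n\to0$ so slowly that $\Lambda_0(\eta_n)\le\min(\Lambda_n,n/\Lambda_n)$ for all large $n$. For these $n$, let $\hat S_n$ be $\hat S$ with parameters $\Lambda_n$, $\eta_n$ and $\gamma(\eta_n)$. For the remaining $n$, put $\hat S_n=\mathcal B(0,B)$. By Proposition 3.1 (i), $\hat S_n$ has level $\alpha_n$ for all $n$.

### 3.3 Proof of Theorem 3.1

We drop the index $n$ from $h,\delta,\Lambda$. Fix a regular $F$, a point $p\in\partial S_f$ and $\tau>0$. Let $x_n=p-\tau\delta e_p$. Then $F(x_n)/\delta\to-a_p\tau$, and $p$ is the boundary point nearest to $x_n$ for large $n$.

Let $\Pi_n$ be the set of points $(y_i/h,w_i/\delta)$, where $(y_i,w_i)=\Psi_p(X_i)$ and $X_i$ runs over the observations in the domain of the chart. By (B.4), its intensity is $\nu_na_p^{-1}w^k(1+o(1))$, uniformly on bounded sets.

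If $\nu<\infty$, then $\Pi_n\to\Pi_p$ in distribution, for the vague topology on $T_p\times[0,\infty)$ [Resnick (1987), Proposition 3.21]. For events which depend only on $\Pi_n$, Skorokhod's theorem allows us to assume that the convergence is almost sure. If $\nu=\infty$, each nonempty open subset of $\Pi_p$ meets $\Pi_n$ with probability tending to one.

In both cases, every subsequence has a further subsequence along which, almost surely, each point of $\Pi_p$ is a limit of points of $\Pi_n$. For $\nu=\infty$, this follows from the Borel–Cantelli lemma applied to a countable base.

*Step 1.* We show that estimators of level $\alpha_n$ satisfy
$$\liminf\mathbb P(x_n\in\tilde S_n)\ge\mathbb P(V_p>a_p\tau).\tag{3.9}$$
Call $\phi$ a *test function* if it has compact support, $[\phi+P_p]<L$, $Q_p(\phi)<1$ and $\phi(0)>a_p\tau$. When $\nu=\infty$, we also require that $\phi\ge0$ within some positive distance of $T_p$. Let $O_\phi$ be the event that $\phi(y)+w>0$ for all $(y,w)\in\Pi_p$. By Lemma A.7 (a), $\{V_p>a_p\tau\}$ is a countable union of such events.

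For a test function $\phi$, put $G_n=F+\delta\phi((\cdot-p)/h)$, and let $W=\mathcal B(p,rh)$ contain the support of $G_n-F$. By Lemma A.7 (b), a positive multiple $F_n$ of $G_n$ belongs to $\mathcal F$ for large $n$. Since $G_n(x_n)/\delta\to\phi(0)-a_p\tau>0$, the level condition gives
$$\mathbb P_{F_n}(x_n\notin\tilde S_n)\le e^{-(1+o(1))\Lambda}.\tag{3.10}$$
As $\log u\le u-1$, the log-likelihood ratio of $F_n$ to $F$ satisfies
$$\sum_i\log\frac{f_{G_n}}f(X_i)-n\log\int f_{G_n}\ \ge\ Z(G_n).$$

For $0<\varepsilon<1$, let $\Omega_n(\phi,\varepsilon)$ be the event that $G_n(X_i)\ge\varepsilon F(X_i)$ for all $i$. On this event, $Z(G_n)=Z_\xi(G_n)$ for the truncation $\xi(s)=s-1-\log\max(s,\varepsilon^k)$. By (3.3), Lemma A.2 and Lemma A.6 (b), $Z_\xi(G_n)/\Lambda\to-Q_p(\phi)$ in probability. For $Q_p(\phi)<\theta<1$, a change of measure therefore gives
$$\mathbb P\big(\{x_n\notin\tilde S_n\}\cap\Omega_n(\phi,\varepsilon)\big)\le e^{\theta\Lambda}\,\mathbb P_{F_n}(x_n\notin\tilde S_n)+o(1)\to0.\tag{3.11}$$

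Suppose that $\nu=\infty$. A point of $S_f$ where $G_n<F$ lies in $W$, at distance at least $ch$ from $p+T_p$. At such a point $F\ge ch$, while $|G_n-F|\le C\delta$. Hence $\Omega_n(\phi,1/2)$ is almost sure for large $n$, and (3.9) follows.

Suppose that $\nu<\infty$. At an observation represented by $(y,w)\in\Pi_n$, the ratio $G_n/F$ is at least $1/2$ unless $(y,w)$ lies in a fixed compact set. On this set, the ratio equals $1+(\phi(y)+o(1))/w$, uniformly. Hence $\liminf_n\min_iG_n(X_i)/F(X_i)>0$ on $O_\phi$. For finitely many test functions $\phi_j$, (3.11) and Fatou's lemma give
$$\liminf_n\mathbb P(x_n\in\tilde S_n)\ge\lim_{\varepsilon\downarrow0}\liminf_n\mathbb P\Big(\bigcup_j\Omega_n(\phi_j,\varepsilon)\Big)\ge\mathbb P\Big(\bigcup_jO_{\phi_j}\Big).$$
Letting the finite family increase proves (3.9).

*Step 2.* We show that
$$\limsup\mathbb P(x_n\in\hat S_n)\le\mathbb P(V_p\ge a_p\tau).\tag{3.12}$$
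Let $E_n$ be the event that (3.4) holds at $x=x_n$ for some $G\in\mathcal N_{x_n}$. It depends only on $\Pi_n$, and $\mathbb P(x_n\in\hat S_n)\le\mathbb P(E_n)+\eta_n$. We work along a subsequence as above which realizes the upper limit of $\mathbb P(E_n)$.

Fix an outcome for which $E_n$ occurs infinitely often, with corresponding functions $G_n$. By Lemma A.5, a subsequence of $(\bar G_n)$ satisfies the expansion (A.2), for some $\phi$ with $[\phi+P_p]\le L$. The inequality $\bar G_n(x_n)\ge0$ gives $\phi(0)\ge a_p\tau$. Positivity of $\bar G_n$ at the observations gives $w+\phi(y)\ge0$ on $\Pi_p$. In particular $\phi\ge0$ on $T_p$ if $k<1$, since then $\nu=\infty$. Lemma A.6 (a) now gives $Q_p(\phi)\le1$.

Thus $V_p\ge a_p\tau$ on $\limsup E_n$, and (3.12) follows.

*Step 3.* By Steps 1 and 2, for every $p$ we have $\mathbb P(x_n\in\hat S_n)\to\mathbb P(V_p>a_p\tau)$ for almost every $\tau$. By Proposition 3.1 (ii), for large $n$ only the tubular neighborhood of (B.5) contributes to the expected measure of $\hat S_n\setminus S_f$. In this neighborhood, $\mathbb P(x_n\in\hat S_n)\le C\exp(-c\tau^{b/2})$.

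It follows that $\mathbb EV_p/a_p=\int_0^\infty\mathbb P(V_p>a_p\tau)\,d\tau$ is bounded and measurable in $p$. By (B.5) and dominated convergence,
$$\delta^{-1}\,\mathbb E\int_{\hat S_n\setminus S_f}g\ \to\ C_g(F).$$
Moreover, by the level property, Proposition 3.1 (ii) and (3.8),
$$\mathbb E\lambda(S_f\setminus\hat S_n)\le\alpha_n^{1/2}\int_{S_f}\mathbb P(x\notin\hat S_n)^{1/2}dx\le C\alpha_n^{1/2}\delta=o(\delta).$$
This proves (ii). Statement (i) follows from (3.9), (B.5) and Fatou's lemma. $\square$

## 4 Three consequences

### 4.1 The case $d=2$, $k=1$, $\beta=2$

Let $\kappa(p)$ be the signed curvature of $\partial S_f$, taken positive for a disc. Put $\epsilon_p=a_p\kappa(p)/L$. The second derivative of $F$ at $p$ in the tangent direction is $-a_p\kappa(p)$, so $|\epsilon_p|<1$ for regular $F$.

**Corollary 4.1** *Let $d=2$, $k=1$ and $\beta=2$. Suppose that $\Lambda_n/\log n\to\infty$ and $\Lambda_n/n\to0$. Then, for every regular $F$,*
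$$\Big(\frac{n\log(n/\Lambda_n)}{\Lambda_n}\Big)^{2/5}\mathbb Ed_g(\hat S_n,S_f)\to\int_{\partial S_f}\frac{g(p)}{a_p^{3/5}}\left(\frac{150\sqrt{L(1-\epsilon_p^2)}}{23+10\epsilon_p-\epsilon_p^2}\right)^{2/5}dv(p),$$
*and no sequence of estimators of level $\alpha_n$ has a smaller lower limit.*

**Proof** Here $\nu=\infty$. Write $\epsilon=\epsilon_p$ and $L_\pm=L(1\pm\epsilon)$. The restriction $u$ of a feasible $\phi$ to $T_p\simeq\mathbb R$ satisfies
$$u\ge0,\qquad-L_-\le u''\le L_+,\qquad\int u^2\le2a_p .$$
Conversely, any such $u$ is the restriction of the feasible function $\phi(y+te_p)=u(y)+P_p(y)-P_p(y+te_p)$.

We minimize $\int u^2$ under the first two constraints, given $u(0)=V$. By convexity, $u$ may be taken even. Put $y_2=2\sqrt{V/(L(1-\epsilon^2))}$ and $y_1=(1+\epsilon)y_2/2$. Let $u^*$ be the even $\mathcal C^1$ function equal to $V-L_-y^2/2$ on $[0,y_1]$, to $L_+(y_2-y)^2/2$ on $[y_1,y_2]$, and to 0 beyond.

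On $[0,y_1]$ we have $u\ge u^*$, because $u'(0)=0$ and $u''\ge-L_-$. The conditions $u\ge0$ and $u''\le L_+$ imply $u'^2\le2L_+u$. Hence $\sqrt u$ is $\sqrt{L_+/2}$-Lipschitz, and $u\ge u^*$ on $[y_1,y_2]$ as well. So $u^*$ is the minimizer, and
$$\int(u^*)^2=V^2y_2\,\frac{23+10\epsilon-\epsilon^2}{30}.$$
Equating this with $2a_p$ gives $V_p^{5/2}=30a_p\sqrt{L(1-\epsilon^2)}/(23+10\epsilon-\epsilon^2)$. Since $\delta_n\sim(5\Lambda_n/(n\log(n/\Lambda_n)))^{2/5}$, Theorem 3.1 yields the result. $\square$

### 4.2 The case of an averaged constraint

If the new observation has density $f$, the false alarm probability is $\mathbb Ed_f(\tilde S_n,S_f)$. A bound on this quantity is weaker than (1.1). At superpolynomially small levels, $\hat S_n$ remains optimal under the weaker constraint.

**Corollary 4.2** *Suppose that Assumption 1 holds and that $\Lambda_n/\log n\to\infty$. Then the bound of Theorem 3.1 (i) holds for all estimators such that $\sup_{F\in\mathcal F}\mathbb Ed_f(\tilde S_n,S_f)\le\alpha_n$.*

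**Proof** Let $U$ be uniform on $\mathcal B(0,\delta^2)$ and independent of everything else. In Step 1 above, $f_{F_n}\ge c\delta^k$ on $\mathcal B(x_n,\delta^2)$. Therefore
$$\mathbb P_{F_n}(x_n+U\notin\tilde S_n)\le C\alpha_n\delta^{-k-2d}=e^{-(1+o(1))\Lambda_n}.$$
This is (3.10) for the randomized estimator $\tilde S_n-U$, which consequently satisfies (3.9).

Integrate over the shell $\{p-\tau\delta e_p:p\in\partial S_f,\ 1/r\le\tau\le r\}$, whose volume is $O(\delta)$. For large $n$, translation by $U$ keeps the shell outside $S_f$, and changes $g$ by $o(1)$ uniformly on it. Hence
$$\liminf\delta^{-1}\mathbb Ed_g(\tilde S_n,S_f)\ge\int_{\partial S_f}g(p)\int_{1/r}^r\mathbb P(V_p>a_p\tau)\,d\tau\,dv(p).$$
Let $r\to\infty$. $\square$

### 4.3 The unconstrained case

Without a level constraint, we obtain the order of the minimax risk, though not its constant. Assumption 1 is not needed.

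**Theorem 4.1** *Let $k>0$ and $\beta>1$. Suppose that, for some regular $F$, the weight $g$ does not vanish identically on $\partial S_f$. Then*
$$\inf_{\tilde S_n}\sup_{F\in\mathcal F}\mathbb Ed_g(\tilde S_n,S_f)\asymp\begin{cases}n^{-\beta/((k+1)\beta+d-1)}&\text{if }k<1,\\ (n\log n)^{-\beta/(2\beta+d-1)}&\text{if }k=1,\\ n^{-\beta/(2\beta+d+k-2)}&\text{if }k>1.\end{cases}$$

**Proof** The right-hand side is the order of $\delta$ when $\Lambda$ is constant. The upper bound follows from (3.8) and Proposition 3.1 (ii), with $\eta=\eta_0$ and $\Lambda=\Lambda_0(\eta_0)$.

For the lower bound, we use Assouad's method with $\Lambda=1$. Take $F$ as in the statement. Choose at least $ch^{-m}$ points $p_j\in\partial S_f$, at mutual distance at least $3h$, such that $g\ge c$ on each $\mathcal B(p_j,h)$. For a binary vector $\iota$ and a small constant $u>0$, put
$$G_\iota=F+u\delta\sum_j\iota_j\,\chi_0\big((\cdot-p_j)/h\big).$$
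Then $[G_\iota]\le[F]+Cu<L$, and $G_\iota\to F$ uniformly together with its derivatives up to order $\ell$. So, for large $n$, the multiple of $G_\iota$ which defines a density belongs to $\mathcal F$, for every $\iota$.

Let $\iota$ and $\iota'$ differ in one coordinate. Lemma A.2 gives $n\int(\sqrt{f_{G_\iota}}-\sqrt{f_{G_{\iota'}}})^2\le Cu$, and normalization increases this quantity by at most a bounded factor. For small $u$, the two laws of the sample are thus within $1/2$ in total variation.

The set $\mathcal B(p_j,h/2)\cap\{-u\delta\le F<0\}$ has volume at least $cu\delta h^m$. It lies in the support if $\iota_j=1$, and outside it if $\iota_j=0$. On average over $\iota$, any estimator therefore misclassifies each of its points with probability at least $1/4$. Summing over $j$ gives a risk of at least $c\delta$. $\square$

## A Some auxiliary results

### A.1 Auxiliary results for the proof of Proposition 3.1

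In this subsection, $F\in\mathcal F$ and $p\in\partial S_f$ are arbitrary. The bandwidth $h$ is small enough in terms of the parameters in each statement.

**Lemma A.1** *We have $\mathbb Ee^{Z(G)}\le1$ and $\mathbb Ee^{Z(G)/2}\le e^{-H(G)/2}$. If $G\ge F$ on $W$ and $\theta>0$, then $\mathbb Ee^{-\theta Z(G)}\le e^{2\theta(\theta+1)H(G)}$.*

**Proof** By independence and the inequality $1+u\le e^u$,
$$\mathbb Ee^{tZ(G)}\le\exp\Big(n\int_W\big\{f_G^tf^{1-t}\mathbf 1_{\{f>0\}}-tf_G-(1-t)f\big\}\Big).$$
The first two claims are the cases $t=1$ and $t=1/2$.

For $t=-\theta$ and $f>0$, the integrand is $f\varphi(s)$, where $s=\sqrt{f_G/f}\ge1$ and $\varphi(s)=s^{-2\theta}+\theta s^2-1-\theta$. We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''\le4\theta(\theta+1)$ on $[1,\infty)$. So $\varphi(s)\le2\theta(\theta+1)(s-1)^2$. Where $f=0$, the integrand is $\theta f_G$, which obeys the same bound. $\square$

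Put $J(u)=\int_0^hw^k\min(u^2/w^2,1)\,dw$. For $u\le h$, this is of order $u^{k+1}$, $u^2(1+\log(h/u))$ or $u^2h^{k-1}$, according as $k<1$, $k=1$ or $k>1$. Hence
$$nh^mJ(\delta)\asymp\Lambda,\qquad J(u)/u\le CJ(u')/u'\quad\text{for }u\le u'\le h.\tag{A.1}$$
Also $J(u\delta)\le u^2J(\delta)$ for $u\ge1$. Multiplying the upper limit of the integral by a constant changes $J$ by a bounded factor.

**Lemma A.2** *If $W\subset\mathcal B(p,rh)$ and $|G-F|\le u(\delta+\sigma|F|)$ on $W$, then $H(G)\le C_r(u+u^2)\Lambda$.*

**Proof** We may assume that $u\sigma\le1/4$. The integrand of $H$ vanishes where $F\le-4u\delta$, and it is at most $C(u\delta)^k$ where $|F|\le4u\delta$. Where $F\ge4u\delta$, we have $|G-F|\le F/2$, so the integrand is at most $Cu^2(\delta^2F^{k-2}+\sigma^2F^k)$. Integration in the chart $\Psi_p$ gives
$$H(G)\le C_r\big(nh^mJ(u\delta)+u^2n\sigma^2h^{d+k}\big),$$
and (A.1) concludes. $\square$

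**Lemma A.3** *If $W\supset\mathcal B(p,h)$ and $\gamma\le1/2$, then $H(\bar G)\ge\Lambda(cA(G)^b-C)$ for all $G\in\mathcal G$.*

**Proof** We may assume that $A=A(G)\ge1$. Choose $c_0$ such that $\Psi_p(\mathcal B(p,h))$ contains the cylinder $\{|y|\le c_0h,\ 0<w\le c_0h\}$. Let $\mathcal D$ be $n$ times the integral of $w^k\min(\pi_G^2/w^2,1)$ over this cylinder.

On the cylinder, (B.2) and the definition of $\bar G$ give $|\pi_G|\le C(|\bar G-F|+\delta+\sigma w)$. Moreover $\min(|s-1|,1)\le C|s_+^{k/2}-1|$ for all real $s$. With (A.1), this yields
$$\mathcal D\le C(H(\bar G)+\Lambda).$$
It remains to show that $\mathcal D\ge c\Lambda A^b$.

By compactness, a polynomial of degree at most $\ell$ with a coefficient of modulus at least 1 has modulus at least $c$ on half of $\{|y|\le c_0,\ 1\le w\le2\}$. We apply this to $\pi_G(hy,sw)$, that is, on the slabs $\Sigma_s=\{|y|\le c_0h,\ s\le w\le2s\}$, for $s=2^{-i}c_0h$ and $i\ge1$.

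Suppose that the maximum defining $A$ is attained with $j=0$. Then $|\pi_G|\ge cA\delta$ on half of every slab. Summing over the slabs and using (A.1),
$$\mathcal D\ge cnh^mJ(A\delta)\ge c\Lambda\min(A,h/\delta)\ge c\Lambda A^b .$$
The last inequality holds because $A\le C/\delta$ by (B.2), and $h/\delta=\delta^{-b}$.

Suppose that it is attained with $j\ge1$. Then $A\sigma\le C$ by (B.2), and $|\pi_G|\ge cA\sigma h$ on half of $\Sigma_{c_0h/2}$. Hence $\mathcal D\ge cnh^{d+k}A^2\sigma^2=c\Lambda A^2$. $\square$

**Lemma A.4** *(a) For each $G\in\mathcal G$, there is $G_0\in\mathcal N_x$ such that $G\le\bar G_0\le G+8\gamma(\delta+\sigma|G|)$ on $W_x$.*

*(b) Let $W_x\subset\mathcal B(p,2h/\eta)$ and $A\ge1$. At most $C_\eta A^q$ elements $G$ of $\mathcal N_x$ satisfy $A(G)\le A$. Here $q$ depends only on $(d,\beta)$, and $C_\eta$ may depend on $\eta$ and $\gamma$.*

**Proof** (a) By maximality, some $G_0\in\mathcal N_x$ has $|\zeta(G)-\zeta(G_0)|\le\gamma$ on $W_x$. The quantity $\log(\delta+\sigma|s|)$ is a $\sigma$-Lipschitz function of $\zeta(s)$. So $\delta+\sigma|s|$ varies by a factor at most 2 between $G(z)$ and $G_0(z)$. Thus
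$$|G-G_0|\le2\gamma(\delta+\sigma|G_0|)\le4\gamma(\delta+\sigma|G|),$$
which gives the claim.

(b) By (B.2), the Taylor remainders divided by $\delta$, as functions of $(y/h,w/h)$, are uniformly bounded and Lipschitz on the window. Their covering numbers for the uniform norm are therefore bounded in terms of $\eta$ and the accuracy.

Let $q_0$ be the number of coefficients of $\pi_G$. By discretizing the remainders and the normalized coefficients, we split $\{G\in\mathcal G:A(G)\le A\}$ into at most $C_\eta A^{q_0}$ classes, within which $|G-G'|\le\gamma(\delta+\sigma|F|)/2$ on $W_x$. By (3.2), we also have $|G-F|\le C'_\eta A(\delta+\sigma|F|)$.

Suppose that $C'_\eta A\sigma\le1/2$. Then $\delta+\sigma|s|\ge(\delta+\sigma|F(z)|)/2$ for all $s$ between $G(z)$ and $G'(z)$. So $|\zeta(G)-\zeta(G')|\le\gamma$ within a class, and each class contains at most one element of $\mathcal N_x$.

Otherwise $A\ge c_\eta\delta^{-b/2}$, by (2.2). Discretize the remainders and the bounded coefficients $c_{ij}$ with a mesh which is a small multiple of $\gamma\delta$. This splits all of $\mathcal G$ into at most $C_\eta\delta^{-q_0}$ classes of uniform diameter at most $\gamma\delta$ on $W_x$. Since $\zeta'\le1/\delta$, we get $\#\mathcal N_x\le C_\eta\delta^{-q_0}\le C_\eta A^{2q_0/b}$. Take $q=2q_0/b$. $\square$

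### A.2 Auxiliary results for the proof of Theorem 3.1

We now suppose that Assumption 1 holds, and fix a regular $F$ and $p\in\partial S_f$. We consider sequences of continuous functions $G_n^*$ such that, for some continuous $\phi$ and uniformly for $z$ in bounded sets,
$$(G_n^*-F)(p+hz)=\delta\phi(z)+o(\delta)+\mathbf 1_{\{k\le1\}}\,O\big(\sigma|F(p+hz)|\big).\tag{A.2}$$

**Lemma A.5** *Let $G_n\in\mathcal G$ with $A(G_n)$ bounded, and let $\gamma\to0$. Along a subsequence, $\bar G_n$ satisfies (A.2) for some $\phi$ with $[\phi+P_p]\le L$.*

**Proof** If $k>1$, put $\Gamma_n=0$. If $k\le1$, let $\Gamma_n=\sum_{j\ge1}c_{ij}y^iF^j$ collect the terms of $\pi_{G_n}\circ\Psi_p$ with $j\ge1$. Then $\Gamma_n=O(\sigma|F|)$ on $\mathcal B(p,rh)$, for each $r$. Define
$$\phi_n(z)=\delta^{-1}(G_n-F-\Gamma_n)(p+hz).$$
These functions are bounded and Lipschitz on bounded sets, uniformly in $n$. This follows from (B.2), together with $\sigma h=\delta$ when $k>1$. A subsequence thus converges locally uniformly to some $\phi$. Since $\bar G_n-G_n=o(\delta+\sigma|F|)$, we obtain (A.2).

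The seminorm of $\Gamma_n$ on $\mathcal B(p,rh)$ tends to zero. Indeed, the monomials $y^iF^j$ are of class $\mathcal C^{\ell+1}$. If $\beta$ is not an integer, their seminorms on this ball are $O(h^{\ell+1-\beta})$, and the $c_{ij}$ are bounded. If $\beta$ is an integer, their seminorms are bounded, and $|c_{ij}|\le C\sigma h^{2-\beta}$ for $j\ge1$. This tends to zero when $\beta=2$. It also does when $k=1$, since then $\sigma=h^{\beta-1}\sqrt{\log(h/\delta)}$. Assumption 1 (c) leaves no other case.

Let $\Theta$ be the Taylor polynomial of $F$ at $p$, of order $\ell$. The functions $\delta^{-1}(G_n-\Theta-\Gamma_n)(p+h\,\cdot)$ have seminorm at most $L+o(1)$ on each ball, and they converge locally uniformly to $\phi+P_p$. By the Arzelà–Ascoli theorem, the convergence holds locally in $\mathcal C^\ell$. Hence $[\phi+P_p]\le L$. $\square$

**Lemma A.6** *Let $G_n^*$ satisfy (A.2), with $\phi\ge0$ on $T_p$ if $k<1$.*

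*(a) If, for every $r$, the window contains $\mathcal B(p,rh)$ for large $n$, then $\liminf K_{\xi_0}(G_n^*)/\Lambda\ge Q_p(\phi)$.*

*(b) Let $G_n^*=F+\delta\phi((\cdot-p)/h)$ with $\phi$ compactly supported, and let the window contain the support of $G_n^*-F$. Then $K_\xi(G_n^*)/\Lambda\to Q_p(\phi)$ for every truncation $\xi$.*

**Proof** Let $\mu=\log(h/\delta)$. Let $U_{n,r}$ be the region given in the chart by $|y|\le rh$ and
$$|w|\le r\delta\ \ (k<1),\qquad\delta\mu\le w\le h/\mu\ \ (k=1),\qquad h/r\le w\le rh\ \ (k>1).$$
We claim that, for every truncation, the contribution of $U_{n,r}$ to $K_\xi/\Lambda$ tends to $Q_p(\phi)$ as $n\to\infty$ and then $r\to\infty$. We use (B.4) throughout.

Let $k<1$, and substitute $(hy,\delta w)$ for $(y,w)$. Then $G_n^*/\delta\to w+\phi(y)$ uniformly. The map $(s,s')\mapsto s\,\xi(s'/s)$ is continuous on $[0,\infty)^2$ and homogeneous of degree one. So the contribution tends to
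$$\frac1{a_p}\int_{|y|\le r}\int_{-r}^r\Big\{(w+\phi(y))_+^k-w_+^k-kw_+^k\log\Big(1+\frac{\phi(y)}w\Big)\Big\}\,dw\,dy,$$
where the last term is zero for $w\le0$. The integrand is nonnegative, and its integral over $w\in\mathbb R$ is a constant multiple of $\phi(y)^{k+1}$. An integration by parts identifies the constant as
$$\frac k{k+1}\int_0^\infty\frac{w^{k-1}}{1+w}\,dw=\frac{k\pi}{(k+1)\sin(k\pi)}.$$

Let $k=1$. On $U_{n,r}$ we have $\sigma w\le\delta/\sqrt\mu$ and $\delta/w\le1/\mu$. Thus $G_n^*/F=1+(\delta/w)(\phi(y/h)+o(1))$, and the integrand is $\delta^2(\phi(y/h)^2+o(1))/(2w)$. Since $\int dw/w=\mu-2\log\mu$, the contribution tends to $(2a_p)^{-1}\int_{|y|\le r}\phi^2$.

Let $k>1$. At the point $p+h(y+te_p)$ of $U_{n,r}$, the integrand is
$$\tfrac12k^2\delta^2(a_pht)^{k-2}\big(\phi(y+te_p)^2+o(1)\big).$$
The claim follows from (2.1).

Statement (a) is now immediate, because $\xi_0\ge0$.

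In (b), the integrand vanishes outside a ball $\mathcal B(p,Ch)$ and where $w<-C\delta$. It is $O(\delta^k)$ where $|w|\le C\delta$, and $O(\delta^2w^{k-2})$ where $w\ge C\delta$. For large $r$, the complement of $U_{n,r}$ therefore contributes $O(r^{k-1})$, $O(\mu^{-1}\log\mu)$ or $O(r^{1-k})+o(1)$ in the three cases. This proves (b). $\square$

**Lemma A.7** *(a) The event $\{V_p>a_p\tau\}$ is the union of the events $O_\phi$ over a countable family of test functions.*

*(b) If $\phi$ is a test function, a positive multiple of $G_n=F+\delta\phi((\cdot-p)/h)$ belongs to $\mathcal F$ for large $n$.*

**Proof** (a) Clearly $O_\phi\subset\{V_p>a_p\tau\}$. Conversely, let $\psi$ be feasible in (3.1), with $\psi(0)>a_p\tau$. We cut $\psi$ off on a logarithmic scale. Put $\chi=N^{-1}\sum_{i=1}^N\chi_0(\cdot/2^i)$, $\langle z\rangle=1+|z|$ and $s=\beta-\ell$. Since $[\psi]\le2L$, we have, with $C$ independent of $N$,
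$$\|D^j\chi(z)\|\le CN^{-1}\langle z\rangle^{-j}\ \ (1\le j\le\ell+1),\qquad\|D^j\psi(z)\|\le C\langle z\rangle^{\beta-j}\ \ (0\le j\le\ell).$$
By Leibniz's rule, $D^\ell(\chi\psi)=\chi D^\ell\psi+E$, where $\|DE(z)\|\le CN^{-1}\langle z\rangle^{s-1}$. Integration along a segment gives $\|E(z)-E(z')\|\le CN^{-1}|z-z'|^s$.

Let $|z'|\le|z|$. The increment of $\chi D^\ell\psi+D^\ell P_p$ between $z'$ and $z$ is the sum of two terms. The first is the convex combination, with weights $\chi(z)$ and $1-\chi(z)$, of the increments of $D^\ell(\psi+P_p)$ and $D^\ell P_p$. Its norm is at most $L|z-z'|^s$. The second is $(\chi(z)-\chi(z'))D^\ell\psi(z')$. As $\chi$ is radial, its norm is at most
$$CN^{-1}\langle z'\rangle^s\log\big(1+|z-z'|/\langle z'\rangle\big)\le CN^{-1}|z-z'|^s .$$
Hence $[\chi\psi+P_p]\le L+C/N$.

Take $\theta<1$ with $\theta\psi(0)>a_p\tau$, and put $\phi=\theta\chi\psi$. For large $N$,
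$$[\phi+P_p]\le\theta(L+C/N)+(1-\theta)[P_p]<L .$$
Also $Q_p(\phi)<1$, and $\phi(y)+w>0$ on $\Pi_p$. When $\nu=\infty$, replace $\phi$ by $\chi(\theta\psi+\varepsilon)$. For small $\varepsilon>0$, this preserves the strict inequalities and makes $\phi$ nonnegative near $T_p$. In all cases we obtain a test function for which $O_\phi$ occurs.

When $\nu=\infty$, one test function suffices. When $\nu<\infty$, the test functions supported in a given ball of integer radius form a separable set for the uniform norm. Within this set, the condition defining $O_\phi$ is open, because $\Pi_p$ has finitely many points in each bounded set. Countable dense subsets therefore suffice.

(b) If $\beta$ is an integer, the seminorm is the essential supremum of $\|D^\beta\cdot\|$. On the support of $G_n-F$ we have $D^\beta F=D^\beta P_p+o(1)$. Hence
$$\limsup[G_n]\le\max([F],[\phi+P_p])<L .$$

If $\beta$ is not an integer, consider a pair of points, one of which lies in this support. Its Hölder quotient is at most $[\phi]+o(1)$ if the points are within $rh$ of each other, and at most $[F]+Cr^{\ell-\beta}$ otherwise. Letting $r\to\infty$ gives the same bound.

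Finally, $G_n\to F$ uniformly together with its derivatives up to order $\ell$, and the normalizing factor $(\int f_{G_n})^{-1/k}$ tends to 1. As $F$ is regular, all the conditions defining $\mathcal F$ hold for large $n$. $\square$

## B Geometry

Let $F\in\mathcal F$. Where $|F|\le1/(2B)$, we have $|\nabla F|\ge1/(2B)$. Following the gradient toward the zero set gives
$$\operatorname{dist}(x,\partial S_f)\le2B|F(x)|\qquad\text{if }|F(x)|\le1/(2B).\tag{B.1}$$

Since $\beta>1$, the gradients of the functions in $\mathcal G$ have a common modulus of continuity. By the inverse function theorem, $\Psi_p$ is a diffeomorphism on a ball $\mathcal B(p,r_0)$. The radius $r_0$ and the $\mathcal C^\beta$ norms of $\Psi_p$ and of its inverse are controlled uniformly in $F$ and $p$. For $G\in\mathcal G$, Taylor's formula therefore gives $(G-F)\circ\Psi_p^{-1}=\pi_G+\varrho_G$ near the origin, with
$$|c_{ij}|\le C,\qquad|\varrho_G(u)|\le C|u|^\beta,\qquad|\nabla\varrho_G(u)|\le C|u|^{\beta-1}.\tag{B.2}$$
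A bounded number of charts covers a fixed neighborhood of $\partial S_f$. Hence, uniformly over $\mathcal F$ and for small $t$,
$$\lambda(\{|F|\le t\})\le Ct.\tag{B.3}$$
As $(y,w)\to0$,
$$\Psi_p^{-1}(y,w)=p+y+\frac w{a_p}e_p+o(|y|+|w|),\qquad|\det D\Psi_p^{-1}(y,w)|\to\frac1{a_p}.\tag{B.4}$$

If $F$ is regular, $\partial S_f$ is a compact $\mathcal C^2$ hypersurface. It has a tubular neighborhood of some radius $r_1$, and for measurable $\varphi\ge0$,
$$\int_{\{0<\operatorname{dist}(x,S_f)<r_1\}}\varphi(x)\,dx=\int_{\partial S_f}\int_0^{r_1}\varphi(p-ue_p)\,\vartheta(p,u)\,du\,dv(p),\tag{B.5}$$
where $\vartheta$ is bounded and continuous, with $\vartheta(p,0)=1$ [see Gray (1990), and Appendix B of Biau, Cadre and Pelletier (2008)].

## References

[1] Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models, *Econometrica*, Vol. 86, pp. 655–683.

[2] Baíllo, A., Cuevas, A. and Justel, A. (2000). Set estimation and nonparametric detection, *Canad. J. Statist.*, Vol. 28, pp. 765–782.

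[3] Bennouna, A. and Van Parys, B.P.G. (2021). Learning and decision-making with data: optimal formulations and phase transitions, arXiv:2109.06911.

[4] Biau, G., Cadre, B., Mason, D.M. and Pelletier, B. (2009). Asymptotic normality in density support estimation, *Electron. J. Probab.*, Vol. 14, pp. 2617–2635.

[5] Biau, G., Cadre, B. and Pelletier, B. (2008). Exact rates in density support estimation, *J. Multivariate Anal.*, Vol. 99, pp. 2185–2207.

[6] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, Vol. 65, pp. 181–237.

[7] Devroye, L. and Wise, G. (1980). Detection of abnormal behavior via nonparametric estimation of the support, *SIAM J. Appl. Math.*, Vol. 38, pp. 480–488.

[8] Donoho, D.L. (1994). Statistical estimation and optimal recovery, *Ann. Statist.*, Vol. 22, pp. 238–270.

[9] Gray, A. (1990). *Tubes*, Addison-Wesley, Redwood City.

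[10] Hall, P., Nussbaum, M. and Stern, S.E. (1997). On the estimation of a support curve of indeterminate sharpness, *J. Multivariate Anal.*, Vol. 62, pp. 204–232.

[11] Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points, *Bernoulli*, Vol. 15, pp. 614–633.

[12] Härdle, W., Park, B.U. and Tsybakov, A.B. (1995). Estimation of non-sharp support boundaries, *J. Multivariate Anal.*, Vol. 55, pp. 205–218.

[13] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.*, Vol. 36, pp. 369–401.

[14] Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*, Springer, New York.

[15] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.*, Vol. 42, pp. 1970–2002.

[16] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, Vol. 1, pp. 38–53.

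[17] Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery, *Ann. Statist.*, Vol. 44, pp. 255–287.

[18] Pratt, J.W. (1961). Length of confidence intervals, *J. Amer. Statist. Assoc.*, Vol. 56, pp. 549–567.

[19] Resnick, S.I. (1987). *Extreme Values, Regular Variation, and Point Processes*, Springer, New York.

[20] Van Parys, B.P.G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal, *Management Sci.*, Vol. 67, pp. 3387–3402.

[21] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution, *Ann. Math. Statist.*, Vol. 43, pp. 113–122.
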